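# On Minimum Distance Versus Inactivations and Overhead for Fixed-Rate Raptor Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary fixed-rate Raptor codes under inactivation decoding are considered. Their minimum distance is bounded in terms of the decoder load, defined as the number of inactivations plus the receiver overhead. Let $n$ be the block length and $\epsilon$ a fixed erasure probability. For LT ensembles with linear random precodes and average load at most $\xi n$ under random inactivation, the largest asymptotic relative minimum distance, over all degree distributions and rates, is shown to be $(1+o(1))\,\xi/\log_2(1/\epsilon)$ as $\xi\to0$. A finite-length bound is also derived for every inner code, precode and inactivation strategy. At load $\xi n$, it limits the asymptotic relative distance to $16\xi/(1-\epsilon)$ for linear random precodes, and to $O(\xi\log(1/\xi))$ for arbitrary precodes of length $O(n)$.

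## I. Introduction

A Raptor code [1] is obtained by feeding the words of an outer precode to a Luby Transform (LT) encoder [2]. In practice it is decoded by inactivation decoding [3], which implements maximum likelihood erasure decoding. The decoder resolves symbols one at a time by peeling, and sets a symbol aside as inactive whenever peeling stalls. The inactive symbols are then found by Gaussian elimination on a dense system. Since this last step is expensive, a good design needs few inactivations and few received symbols beyond the code dimension.

The distance properties of fixed-rate Raptor codes were studied by Lázaro, Paolini, Liva and Bauch [4], [5]. For linear random precodes they computed the growth rate of the average weight enumerator and the rates at which the typical minimum distance is positive. They also proposed using these results to optimize the distance numerically. Without a constraint on decoding this problem is degenerate, because large output degrees turn the code into what is essentially a linear random code. The relevant question is how much distance can be gained while decoding remains cheap.

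The number of inactivations has been analyzed for given ensembles of LT and Raptor codes [6] and of low-density parity-check (LDPC) codes [7], [8]. A conflict between distance and iterative decoding is also known. Di, Richardson and Urbanke [9] showed that the capacity-achieving sequences of standard LDPC ensembles known at the time have sublinear distance, and Andriyanova and Tillich [10] gave a necessary condition for linear distance in a wider class of sparse-graph codes. These conditions concern variable nodes of degree two. They do not limit the distance that a precode can restore. We are not aware of an earlier bound on the distance in terms of inactivations and overhead.

In this paper we derive such bounds and show that they are attained in the setting of [4]. We call the sum of inactivations and overhead the *load*. For the ensembles of [4] under random inactivation, we determine the best distance to first order at small load: each unit of distance costs $\log_2(1/\epsilon)$ units of load. We also show that, with a linear random precode and fixed $\epsilon$, no other inner code or inactivation strategy gains more than a constant factor. Any other precode of length $O(n)$ gains at most a further logarithmic factor. These general bounds hold for individual codes, with no assumption on degrees or girth.

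Section II fixes the notation. Section III treats arbitrary codes. Section IV determines the optimum tradeoff for LT ensembles, and Section V concludes.

## II. Preliminaries

All symbols belong to $\mathbb F_2$. We write $w_{\mathsf H}$ for the Hamming weight and $\mathsf H_{\mathsf b}$ for the binary entropy in bits. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$.

A fixed-rate Raptor code is specified by the $s\times h$ parity-check matrix $\mathbf P$ of the precode and the $n\times h$ matrix $\mathbf L$ of the inner encoder. An intermediate word $\mathbf v$ with $\mathbf P\mathbf v=\mathbf 0$ is transmitted as $\mathbf L\mathbf v$. We assume $k:=h-s\ge1$ and set
$$r_{\mathsf i}=h/n,\qquad r_{\mathsf o}=k/h,\qquad \sigma=s/n=r_{\mathsf i}(1-r_{\mathsf o}).$$
The minimum distance is
$$d=\min\{w_{\mathsf H}(\mathbf L\mathbf v):\mathbf P\mathbf v=\mathbf 0,\ \mathbf v\ne\mathbf 0\}.$$
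In particular, $d>0$ implies $k\le n$.

Each output symbol is erased independently with probability $\epsilon\in(0,1)$. Let $m$ be the number of received symbols, so that $m-k$ is the overhead. The *constraint matrix* $\mathbf A$ consists of the rows of $\mathbf P$ and the $m$ received rows of $\mathbf L$.

A *triangulation* processes the columns of $\mathbf A$ one at a time. Columns not yet processed are *active*. The current column is either declared *inactive* or *resolved* by a *pivot*, that is, by a row whose only one among the active columns lies in this column. With $t$ inactivations, the number of non-pivot rows is
$$s+m-(h-t)=t+(m-k). \tag{1}$$
This is the load. It is also the number of equations left for Gaussian elimination. We denote by $X^*$ the smallest load over all triangulations of $\mathbf A$.

In the ensemble $\mathscr C(\Omega,r_{\mathsf i},r_{\mathsf o})$ of [4], the rates are fixed, with $0<r_{\mathsf o}<1$. The entries of $\mathbf P$ are independent and uniform. Independently, each row of $\mathbf L$ draws a degree $j$ with probability $\Omega_j$ and places $j$ ones uniformly at random. Here $\Omega(x)=\sum_{j\ge1}\Omega_jx^j$ is a polynomial that does not depend on $n$. We use two facts about this ensemble.

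First, the events $\mathbf P\mathbf v=\mathbf 0$ for nonzero $\mathbf v$ have probability $2^{-s}$ and are pairwise independent. By Chebyshev's inequality, a set $\mathcal V$ of nonzero words chosen independently of $\mathbf P$ satisfies
$$\Pr\{\mathcal V\text{ contains no precode word}\}\le 2^s/|\mathcal V|. \tag{2}$$

Second, if $\mathbf v$ has weight $\lambda h$, then $w_{\mathsf H}(\mathbf L\mathbf v)$ is binomial with success probability $p_\lambda+O(1/n)$, uniformly in $\lambda$, where [4], [5]
$$p_\lambda=\tfrac12\left[1-\Omega(1-2\lambda)\right]. \tag{3}$$

For ensembles we consider *random inactivation* [6]. The received LT rows with exactly one active one form the *ripple*, and those with at least two form the *cloud*. If the ripple is nonempty, a uniformly chosen member becomes the next pivot. Otherwise a uniformly chosen active column is inactivated. The dense precode rows are left to Gaussian elimination. If $U$ received rows do not become pivots, the load is $s+U$. We define the *normalized load* of the ensemble as
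$$\sigma+\rho,\qquad\text{where}\quad \rho:=\limsup_{n\to\infty}\mathbb E[U]/n .$$

## III. Distance and Load of Arbitrary Raptor Codes

In this section $\mathbf P$ and $\mathbf L$ are arbitrary fixed matrices, and only the erasures are random.

### A. Vectors of Intermediate Weight

We first show that a small load produces a vector of prescribed weight that is almost entirely erased and violates few precode checks. Extracting an object of intermediate size from a derivation is an idea familiar from width bounds for resolution proofs [11].

Let $\mathbf B$ be the $(s+n)\times h$ matrix obtained by stacking $\mathbf P$ on $\mathbf L$. For $\mathbf z\in\mathbb F_2^{s+n}$, let $\|\mathbf z\|$ be the weight of its last $n$ entries. An *offset* is a vector obtained from a column of $\mathbf B$ by keeping its first $a$ entries, $0\le a<s+n$, and setting the others to zero. There are at most $h(s+n)$ offsets, including $\mathbf 0$. Let $\mathcal Z$ be the set of all sums of an offset and a vector $\mathbf B\mathbf v$. This set does not depend on the erasures.

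**Lemma 1.** *Let $w$ be an integer with $1\le w\le d$. If $\mathbf A$ has a triangulation of load at most $x$, then some $\mathbf z\in\mathcal Z$ satisfies $w\le\|\mathbf z\|<2w$ and has at most $2x+1$ ones in the rows belonging to $\mathbf A$.*

*Proof.* Number the columns $\mathbf b_1,\dots,\mathbf b_h$ of $\mathbf B$ in reverse processing order. The pivot $\pi(j)$ of a resolved column $j$ then has a one in column $j$ and zeros in all columns $i<j$. Let $I_j$ be the set of resolved $i<j$ such that $\mathbf b_j$ has a one in row $\pi(i)$. Define recursively
$$\mathbf c_j=\mathbf b_j+\sum_{i\in I_j}\mathbf c_i .$$
The $\mathbf c_j$ span the column space of $\mathbf B$. By induction on $j$, the vector $\mathbf c_j$ has a one in a pivot row $\pi(i)$ if and only if $i=j$.

Suppose first that $\|\mathbf c_j\|\ge w$ for some $j$, and take the least such $j$. For $0\le a\le s+n$, let $\mathbf b_j^{\le a}$ keep the first $a$ entries of $\mathbf b_j$, and put
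$$\mathbf z_a=\mathbf b_j^{\le a}+\sum_{i\in I_j,\ \pi(i)\le a}\mathbf c_i\ \in\ \mathcal Z .$$
Each $\mathbf z_a$ vanishes in every pivot row $\pi(i)$ with $i\ne j$, so it has at most $x+1$ ones in the rows of $\mathbf A$. The sequence runs from $\mathbf 0$ to $\mathbf c_j$. Each step adds at most one entry of $\mathbf b_j$ and one $\mathbf c_i$ with $i<j$, and hence changes $\|\cdot\|$ by at most $w$. The first $\mathbf z_a$ with $\|\mathbf z_a\|\ge w$ is as required.

Suppose now that $\|\mathbf c_j\|<w$ for all $j$. The precode has dimension at least $k$, so it contains a word $\mathbf v\ne\mathbf 0$ for which $\mathbf L\mathbf v$ vanishes in $\min(m,k-1)$ received positions. By (1), $m-k\le x$. Hence $\mathbf B\mathbf v$ has at most $x+1$ ones in the rows of $\mathbf A$, while $\|\mathbf B\mathbf v\|\ge d\ge w$.

Write $\mathbf B\mathbf v$ as a sum of distinct $\mathbf c_j$ and add the terms one at a time. A partial sum has a one in a pivot row only if $\mathbf B\mathbf v$ does. It therefore has at most $(x+1)+x$ ones in the rows of $\mathbf A$. The first partial sum with $\|\cdot\|\ge w$ is as required. ∎

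### B. Distribution of the Load

When the distance is large, there are too few vectors of this kind to serve most erasure patterns.

**Theorem 1.** *For all $\mathbf P$ and $\mathbf L$, all $x\ge0$ and all $y\in(0,1]$,*
$$\Pr\{X^*\le x\}\le h(s+n)\,y^{-2x-1}(1+y)^{s}\,\big(\epsilon+(1-\epsilon)y\big)^{\lfloor d/4\rfloor}. \tag{4}$$

*Proof.* Let $w=\lfloor d/4\rfloor$. The bound is trivial if $w=0$. Otherwise, fix an offset and a vector $\mathbf e\in\mathbb F_2^s$. At most one $\mathbf z\in\mathcal Z$ with this offset begins with $\mathbf e$ and has $\|\mathbf z\|<2w$. Indeed, the difference of two such vectors equals $\mathbf B\mathbf v$ with $\mathbf P\mathbf v=\mathbf 0$ and $w_{\mathsf H}(\mathbf L\mathbf v)<4w\le d$, which forces $\mathbf v=\mathbf 0$.

Suppose this vector exists and has $\|\mathbf z\|\ge w$. The number $N_{\mathbf z}$ of its ones in the rows of $\mathbf A$ equals $w_{\mathsf H}(\mathbf e)$ plus a binomial variable with parameters $\|\mathbf z\|$ and $1-\epsilon$. Thus
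$$\Pr\{N_{\mathbf z}\le2x+1\}\le y^{-2x-1}\,\mathbb E[y^{N_{\mathbf z}}]\le y^{-2x-1}y^{w_{\mathsf H}(\mathbf e)}\big(\epsilon+(1-\epsilon)y\big)^w .$$
By Lemma 1, summing over $\mathbf e$ and over the offsets gives (4). ∎

Call $\mathbf P$ *dense* if it has no all-zero $g\times g$ submatrix, where $g=\lceil3\log_2h\rceil$. A linear random precode is dense w.h.p., since the expected number of such submatrices is at most $h^{2g}2^{-g^2}$.

**Corollary 1.** *Let $\delta,\xi>0$. Consider a sequence of codes with $s/n\to\sigma<\infty$ and $d\ge\delta n$, for which $\Pr\{X^*\le\xi n\}$ is bounded away from zero. Then*
$$(1-\epsilon)\delta\le16\,\xi\left[1+\ln\left(2+\frac{\sigma}{2\xi}\right)\right]. \tag{5}$$
*If the precodes are dense, then*
$$(1-\epsilon)\delta\le16\,\xi. \tag{6}$$

*Proof.* We have $h\le s+n=O(n)$. Taking logarithms in (4) and letting $n\to\infty$ gives
$$\tfrac14(1-\epsilon)(1-y)\,\delta\le2\xi\ln(1/y)+\sigma\ln(1+y). \tag{7}$$
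For $y=2\xi/(4\xi+\sigma)$ we have $y\le1/2$ and $\sigma\ln(1+y)\le2\xi$, which yields (5).

If $2g$ precode rows were pivots, the first $g$ of them would vanish on the columns resolved by the last $g$. A dense precode therefore has $X^*\ge s-2g$, so $\sigma\le\xi$. With $y=1/4$, the right-hand side of (7) is at most $\xi\ln20<3\xi$, which yields (6). ∎

The inner code in (6) may depend on the precode. When the overhead is $o(n)$, the bound says that distance $\delta n$ forces at least $(\delta/16-o(1))k$ inactivations w.h.p., however they are chosen.

Any Tanner graph fits the model: $\mathbf P$ holds its checks, and $\mathbf L$ has one unit row for each transmitted variable node. Successful peeling is a triangulation with $t=0$. Applying (5) with $\xi=2\Delta$ gives the following.

**Corollary 2.** *Consider Tanner graphs with at most $cn$ variable nodes, of which $n$ are transmitted, and with design rate $(h-s)/n=1-\epsilon-\Delta>0$, where $0<\Delta\le1/2$. If peeling recovers all variable nodes with probability bounded away from zero, then $\limsup d/n=O(\Delta\log(1/\Delta))$. The implied constant depends only on $c$ and $\epsilon$.*

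## IV. Optimum Tradeoff for LT Ensembles

We now return to the ensembles of [4] and determine the best constant.

**Definition 1** (Distance–load tradeoff). The *relative minimum distance* of an ensemble is the supremum of all $\delta\ge0$ such that $d\ge\delta n$ w.h.p. We denote by $\delta^*(\xi)$ its supremum over all ensembles $\mathscr C(\Omega,r_{\mathsf i},r_{\mathsf o})$ with normalized load $\sigma+\rho\le\xi$ under random inactivation.

The relative minimum distance is at least the typical minimum distance $\bar d_{\min}$ of [4], by [5, Theorems 4 and 5]. Our upper bounds therefore apply to $\bar d_{\min}$ as well.

### A. Achievability

We use Luby's ideal soliton distribution [2] with maximum degree $D\ge3$:
$$\Omega_1=\frac1D,\qquad \Omega_j=\frac1{j(j-1)}\quad(2\le j\le D). \tag{8}$$

**Theorem 2.** *Fix $\epsilon,\theta\in(0,1)$ and let $r_{\mathsf i}=1-\epsilon$. For every sufficiently small $\sigma>0$, and every $D$ sufficiently large in terms of $\sigma$, the ensemble with distribution (8) has $\rho\le(\ln D)/D$. Moreover, w.h.p. decoding succeeds and*
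$$d\ge(1-\theta)\frac{\sigma n}{\log_2(1/\epsilon)} .$$

*Proof.* We use the standard analysis of peeling [1], [12]: if $m/h\to1$ and $\Omega'(x)>-\ln(1-x)$ on $[0,x_0]$, then w.h.p. peeling resolves at least $x_0h-o(h)$ columns. Put $\gamma=(\ln D)/D$. For $0\le x\le1-\gamma$ we have $x^D\le1/D<1-x$, so
$$\Omega'(x)+\ln(1-x)=\frac1D-\sum_{j\ge D}\frac{x^j}{j}\ge\frac1D\left(1-\frac{x^D}{1-x}\right)>0 .$$
Hence $t\le\gamma h+o(n)$ w.h.p. Since $U=t+m-h$, we get $\rho\le\gamma$. The kernel of the received LT rows has dimension at most $t$. Given these rows, decoding thus fails with probability at most $2^{t-s}$, which tends to zero when $\gamma<\sigma$.

Let $\omega=(1-\theta)\sigma/\log_2(1/\epsilon)$. Choose $z\in(0,\epsilon)$ with $(1-\theta)\ln(1/z)\le(1-\theta/2)\ln(1/\epsilon)$. Then choose $\lambda_0\in(0,1/2)$ such that
$$(1-\epsilon)\ln\frac e\lambda\le(1-z)\ln\frac e{2\lambda}\qquad(0<\lambda\le\lambda_0). \tag{9}$$
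Both choices depend only on $\epsilon$ and $\theta$. The untruncated soliton series equals $x+(1-x)\ln(1-x)$, and (8) differs from it by moving mass $1/D$. By (3), for large $n$ an input of weight $\lambda h$ produces a one in each output position with probability at least
$$\lambda\ln\frac{e}{2\lambda}-\frac2D. \tag{10}$$

Consider first $0<\lambda\le\lambda_0$. A binomial variable with parameters $n$ and $p$ is at most $\omega n$ with probability at most $z^{-\omega n}e^{-(1-z)pn}$. Also, $\binom h{\lambda h}\le e^{h\lambda\ln(e/\lambda)}$. By (9) and (10), the expected number of such precode words with output weight at most $\omega n$ is at most
$$h\,2^{-s}z^{-\omega n}e^{2n/D}\le h\,2^{-\theta\sigma n/2}e^{2n/D}.$$
This tends to zero when $D$ is large.

Consider next $\lambda>\lambda_0$. For large $D$, (10) is at least a constant $p_0>0$ depending only on $\lambda_0$. Condition on the erasure pattern and on the received rows. At most $2^{t+n\mathsf H_{\mathsf b}(\omega)}$ words have weight at most $\omega n$ on these rows. W.h.p. there are at least $\epsilon n/2$ erased rows, and they are independent of the received ones. A given word with $\lambda>\lambda_0$ has weight at most $\omega n$ on them with probability at most $2^{\omega n}e^{-p_0\epsilon n/4}$. The union bound tends to zero when $\sigma$ is small and $D$ is large. ∎

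### B. Constraints on the Degree Distribution

A small load restricts $\Omega$ in two ways.

**Lemma 2.** *For every ensemble and every $\eta\in(0,1)$,*
$$(1-\epsilon)\left[1-\Omega(1-\eta)-\eta\,\Omega'(1-\eta)\right]\le r_{\mathsf i}\eta+\rho, \tag{11}$$
$$(1-\epsilon)\left[1-\Omega(1-\eta)\right]\le r_{\mathsf i}\eta\ln\frac e\eta+\rho. \tag{12}$$

*Proof.* Condition on $m$. Let $C_u$ and $R_u$ be the sizes of the cloud and the ripple when $u$ columns are active. Let $q_u$ be the probability that an LT row has at least two ones in a fixed set of $u$ columns, and $g_u$ the probability that it has exactly one.

We use the Markov chain of [6, Section IV-A]. In the step from $u$ to $u-1$, each cloud row enters the ripple with probability $(q_u-q_{u-1})/q_u$. The pivot, if any, leaves the ripple, and every other ripple row leaves with probability $1/u$. Hence $\mathbb E[C_u]=mq_u$ and
$$\mathbb E[R_{u-1}]\ge\left(1-\frac1u\right)\big(\mathbb E[R_u]-1\big)+m(q_u-q_{u-1}).$$
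On the other hand, $g_{u-1}=(1-1/u)g_u+q_u-q_{u-1}$. The difference $E_u=mg_u-\mathbb E[R_u]$ therefore satisfies $E_h=0$ and
$$\frac{E_{u-1}}{u-1}\le\frac{E_u}u+\frac1u\qquad(u\ge2),$$
so that $E_u\le u\ln(h/u)$.

At most $u$ rows of the cloud and ripple can still become pivots, so $C_u+R_u\le u+U$. It follows that
$$mq_u\le u+\mathbb E[U],\qquad m(q_u+g_u)\le u+u\ln(h/u)+\mathbb E[U].$$
Average over $m$, take $u=\lfloor\eta h\rfloor$, divide by $n$ and let $n\to\infty$. ∎

### C. Converse

Lemma 2 leaves room for a small fraction of rows of very high degree. The next lemma bounds the weight they can add. Its proof combines a channel resolvability argument [13], [14] with the transportation method for concentration [15].

Consider a random binary matrix with $F$ rows and independent entries, where the entries of row $i$ equal one with probability $\kappa_i\in(0,1/2]$. Its columns are divided into $N$ blocks of equal size. A *transversal* consists of one column from each block. Entry $i$ of the sum of a fixed transversal equals one with probability $p_i=\frac12[1-(1-2\kappa_i)^N]$. Define
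$$\tilde p_i=\frac{\epsilon p_i}{1-(1-\epsilon)p_i},\qquad W=\sum_i\tilde p_i,\qquad K=\sum_i\mathsf D(\tilde p_i\|p_i),$$
where $\mathsf D$ denotes divergence in nats. Since $p_i\le1/2$ and $\ln(1+\epsilon)\ge\epsilon\ln2$,
$$K+W\ln\frac1\epsilon=-\sum_i\ln\big(1-(1-\epsilon)p_i\big)\le F\ln\frac2{1+\epsilon}\le(1-\epsilon)F\ln2. \tag{13}$$

**Lemma 3.** *Suppose the block size $M$ satisfies $N\ln M\ge K$. Then the smallest weight $\Phi$ of the sum of a transversal obeys*
$$\mathbb E[\Phi]\le W+\sqrt{F\Gamma/2},\qquad\text{where}\quad\Gamma=N\ln2+\sqrt{FN}\,\ln(1/\epsilon).$$

*Proof.* Let $\mathbb P$ be the law of the matrix. For a transversal $\tau$ with sum $(x_1,\dots,x_F)$, let $\mathbb Q_\tau$ have density
$$\Lambda_\tau=\prod_i\frac{\epsilon^{x_i}}{1-(1-\epsilon)p_i}$$
with respect to $\mathbb P$. Under $\mathbb Q_\tau$ the rows are independent, and $x_i=1$ with probability $\tilde p_i$. The columns outside $\tau$ keep their law and are independent of those in $\tau$. The average $\mathbb Q$ of the $M^N$ laws $\mathbb Q_\tau$ thus satisfies $\mathbb E_{\mathbb Q}[\Phi]\le W$.

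Fix $\tau$. For a set $S$ of blocks, let $\Lambda_S$ be the conditional expectation of $\Lambda_\tau$ under $\mathbb P$, given the columns of $\tau$ in these blocks. At most $M^{N-|S|}$ transversals $\tau'$ agree with $\tau$ exactly on $S$. For each of them, the conditional expectation of $\Lambda_{\tau'}$ given the columns of $\tau$ is $\Lambda_S$. By symmetry and Jensen's inequality,
$$\begin{aligned}\mathsf D(\mathbb Q\|\mathbb P)&=\mathbb E_{\mathbb Q_\tau}\ln\Big(M^{-N}\sum_{\tau'}\Lambda_{\tau'}\Big)\le\mathbb E_{\mathbb Q_\tau}\ln\sum_SM^{-|S|}\Lambda_S\\&\le N\ln2+\mathbb E_{\mathbb Q_\tau}\max_S\big(\ln\Lambda_S-|S|\ln M\big).\end{aligned}$$

The mean of $\ln\Lambda_S$ under $\mathbb Q_\tau$ is the divergence between the laws of $|S|$ columns of $\tau$ under $\mathbb Q_\tau$ and under $\mathbb P$. These columns are exchangeable under the first law, and independent and identically distributed under the second. Since the joint entropy of exchangeable variables is concave in their number, this divergence is convex in $|S|$. It equals $0$ at $|S|=0$ and $K$ at $|S|=N$. It is therefore at most $|S|K/N\le|S|\ln M$.

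Moreover, $\ln\Lambda_S$ is a sum of $F$ independent terms, each confined to an interval of length $\ln(1/\epsilon)$. By Hoeffding's lemma, the expected maximum of the $2^N$ centered sums is at most $\sqrt{FN}\ln(1/\epsilon)$. Hence $\mathsf D(\mathbb Q\|\mathbb P)\le\Gamma$.

Finally, changing one row changes $\Phi$ by at most one. The bounded differences inequality and the variational formula for divergence [15] give, for every $\beta>0$,
$$\beta\big(\mathbb E_{\mathbb P}[\Phi]-\mathbb E_{\mathbb Q}[\Phi]\big)\le\Gamma+\beta^2F/8 .$$
Optimizing over $\beta$ proves the lemma. ∎

**Theorem 3.** *Fix $\epsilon,\theta\in(0,1)$. For every sufficiently small $\xi$, every ensemble with $\sigma+\rho\le\xi$ satisfies w.h.p.*
$$d\le(1+\theta)\frac{\xi n}{\log_2(1/\epsilon)} .$$
*Consequently,*
$$\lim_{\xi\to0}\frac{\delta^*(\xi)}{\xi}=\frac1{\log_2(1/\epsilon)}. \tag{14}$$

*Proof.* We find many more than $2^s$ inputs of low output weight and then apply (2). The limit $n\to\infty$ is taken first. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\xi\to0$ and are uniform over the ensembles. Terms sublinear in $n$ are absorbed into $o(\xi)n$. We may assume $r_{\mathsf i}\le1+\xi$, since otherwise $k>n$ and $d=0$. Also $r_{\mathsf i}\ge1-\epsilon-\xi$, because $U\ge m-h$.

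*Step 1: Light and heavy rows.* Put $\ell=\ln(1/\xi)$ and $J=\ell^{1/2}/\xi$. Call a row of $\mathbf L$ *heavy* if its degree exceeds $J$, and *light* otherwise. Let
$$f=\sum_{j>J}\Omega_j,\qquad\mu=\frac1{r_{\mathsf i}}\sum_{j\le J}j\,\Omega_j .$$
The bracket in (11) is the probability of at least two successes in $j$ trials with success probability $\eta$, averaged over the degree $j$. For $\eta=\xi\ell^{-1/4}$ we have $J\eta\to\infty$, so the bracket is at least $(1-o(1))f$. For $\eta=\xi\ell^{-3/4}$ we have $J\eta\to0$, so the bracket in (12) is at least $(1-o(1))r_{\mathsf i}\mu\eta$. These two choices give
$$(1-\epsilon)f\le\rho+o(\xi),\qquad(1-\epsilon)\mu\le(1+o(1))\ell. \tag{15}$$

*Step 2: Columns with few ones.* Call a column *thin* if it has at most $\epsilon\ell/(1-\epsilon)$ ones in light rows. The fraction of thin columns converges in probability to the probability that a Poisson variable of mean $\mu$ is at most this value. That probability decreases with $\mu$. By (15) and Stirling's formula it is at least $\xi^{1-\alpha+o(1)}$, where
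$$\alpha=\frac{\epsilon\ln(1/\epsilon)}{1-\epsilon}\in(0,1).$$
Hence there is an integer $M=\xi^{-\alpha+o(1)}$ such that w.h.p. at least $\xi nM$ columns are thin. Note that $\xi M=o(1)$.

Condition on all row degrees and on the light rows. W.h.p. the number $F$ of heavy rows satisfies
$$(1-\epsilon)F\le\rho n+o(\xi)n. \tag{16}$$

*Step 3: Choice of blocks.* For a heavy row $i$ of degree $j_i$, set $\kappa_i=j_i/h$. This defines $K=K(N)$ and $W=W(N)$ as above. Let $N$ be the least positive integer with
$$N\ln(M/6)\ge s\ln2+K(N).$$
By (13) and (16), $N=O(\xi n/\ell)$. Also $N\to\infty$ with $n$, because $s=\sigma n$. Changing $N$ by one changes each $p_i$ by at most $j_i/h$, and so changes $K$ by an amount bounded in $n$. Since $\ln M=(\alpha+o(1))\ell$, the minimality of $N$ gives
$$N\alpha\ell\le s\ln2+K+o(\xi)n. \tag{17}$$

Put $M_1=\lceil2^{1+s/N}\rceil$ and $M_2=\lceil e^{K/N}\rceil$, so that $M_1M_2\le M$. Select $N$ disjoint sets of thin columns, each made of $M_1$ blocks of $M_2$ columns. This is possible because $N\le\xi n$. By (17), a word with a single one in each set, and zeros elsewhere, has weight on the light rows at most
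$$\frac{N\epsilon\ell}{1-\epsilon}\le\frac{s\ln2+K}{\ln(1/\epsilon)}+o(\xi)n. \tag{18}$$

*Step 4: Weight on the heavy rows.* The selected columns form a fraction $q\le\xi M/r_{\mathsf i}=o(1)$ of all columns. On them, the number of ones of heavy row $i$ is asymptotically binomial with parameters $j_i$ and $q$. For a row of independent entries with probability $\kappa_i$, it is asymptotically Poisson with mean $j_iq$. These two laws are within total variation distance $q$ [16]. In both cases the positions are uniform given their number.

We may therefore replace the heavy rows, on the selected columns, by rows with independent entries. Under a suitable coupling this changes w.h.p. only $o(\xi)n$ rows, and hence changes every weight by at most $o(\xi)n$.

Choose one block from each of the $N$ sets. Lemma 3 applies with block size $M_2$, and its error term is $O(\xi\ell^{-1/4})n$. By the bounded differences inequality, the chosen blocks contain w.h.p. a transversal of weight at most $W+o(\xi)n$ on the heavy rows. The failure probability is the same for all $M_1^N$ choices of blocks. By Markov's inequality, w.h.p. at least half of the choices succeed.

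*Step 5: Conclusion.* Different choices give different words. We thus obtain at least $M_1^N/2\ge2^{s+N-1}$ nonzero words, independently of $\mathbf P$. By (18), (13) and (16), each has output weight at most
$$\frac{s\ln2+K+W\ln(1/\epsilon)}{\ln(1/\epsilon)}+o(\xi)n\le\frac{(\sigma+\rho)n}{\log_2(1/\epsilon)}+o(\xi)n .$$
By (2), w.h.p. one of them belongs to the precode. This proves the upper bound on $d$.

For the matching lower bound in (14), apply Theorem 2 with $\sigma=(1-\theta)\xi$ and $(\ln D)/D\le\theta\xi$, and let $\theta\to0$ after $\xi\to0$. ∎

### D. An Explicit Bound and an Example

Theorem 3 concerns small loads. The following bound holds at every load.

**Proposition 1.** *For every $\xi>0$, $(1-\epsilon)\,\delta^*(\xi)\le\xi\ln2$.*

*Proof.* Given an ensemble, let $\lambda<1/2$ solve $r_{\mathsf i}\mathsf H_{\mathsf b}(\lambda)=\sigma$. By (2), for every $\lambda'\in(\lambda,1/2)$ the precode contains w.h.p. a word of weight $\lfloor\lambda'h\rfloor$. Since $\mathbf L$ is independent of $\mathbf P$, the relative minimum distance is at most $p_\lambda$. Now use (12) with $\eta=2\lambda$, together with $\lambda\ln(e/2\lambda)\le\mathsf H_{\mathsf b}(\lambda)\ln2$, to get
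$$(1-\epsilon)p_\lambda\le\sigma\ln2+\rho/2\le\xi\ln2 .\qquad∎$$

By (14), the constant $\ln2$ cannot be replaced by a smaller one valid for all $\epsilon$, because $\ln(1/\epsilon)/(1-\epsilon)\to1$ as $\epsilon\to1$.

The ensembles attaining (14) can be missed by a search based on the average weight enumerator. According to [4], $\bar d_{\min}>0$ requires
$$\sigma>\max_\lambda\left[r_{\mathsf i}\mathsf H_{\mathsf b}(\lambda)+\log_2(1-p_\lambda)\right].$$
Take $\epsilon=0.05$, $r_{\mathsf i}=0.95$ and the distribution (8). At $\lambda=0.015$ the bracket tends to about $0.0058$ as $D\to\infty$. For small $\sigma$ and large $D$ these ensembles thus have $\bar d_{\min}=0$, although by Theorems 2 and 3 their actual distance is linear in $n$ and optimal to first order.

## V. Conclusions

We have bounded the minimum distance of binary fixed-rate Raptor codes in terms of inactivations plus overhead. For LT ensembles with linear random precodes under random inactivation, the best relative distance at small normalized load $\xi$ is asymptotic to $\xi/\log_2(1/\epsilon)$. The soliton distribution attains this value, so optimizing the degree distribution can improve only lower-order terms.

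For other inner codes and inactivation strategies, with a linear random precode and fixed $\epsilon$, the tradeoff is determined up to a constant factor. For arbitrary precodes of length $O(n)$, it is determined up to a factor $O(\log(1/\xi))$. We do not know the best constant in the first case, or whether the logarithm is needed in the second.
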